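# How narrow can the query band be? Consistency and reversal in least-squares selective sampling

Claude

*Autonomous unpublished manuscript*

**Abstract** The selective sampler of Cavallanti, Cesa-Bianchi and Gentile fits regularized least squares to the labels it has seen, and asks for a new label when the margin falls below a threshold. We ask what this threshold is needed for. Under linear label noise, with instances spread over the sphere of $\mathbb R^d$, it is not needed for convergence: every rule that keeps querying is strongly consistent, however narrow its band. The threshold governs a rare failure in which the sampler locates the Bayes hyperplane but swaps the two classes. Our main result is the exact exponent of this failure. If the squared threshold after $N$ labels is $(K+o(1))/N$, then the probability of reversal after $k$ labels is $k^{-\rho+o(1)}$, where
$$\rho=\frac{d-1}{2}+\frac{\big(K-3(d-1)\big)_+^2}{24K},$$
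for every continuous positive instance density. Widening the band therefore leaves the exponent unchanged until $K$ reaches $3(d-1)$. We also analyze the original threshold, a problem left open by its authors. It attains their fully supervised regret rate on spread distributions, and can have linear regret otherwise.

**Keywords** Selective sampling · Uncertainty sampling · Least squares · Large deviations · Low noise

## 1 Introduction

A selective sampler classifies a stream of instances and pays only for the labels it chooses to see. A common choice is to ask about the instances lying in a band around the current decision boundary. Cavallanti et al. (2011) proposed a very simple rule of this kind. It runs regularized least squares (RLS) on the $N$ examples queried so far, and queries at time $t$ when the squared margin is at most $(K\ln t)/N$. The rule did well in their experiments. However, the dependence of the queried instances on past labels led them to analyze a substitute, which queries the instance that *follows* a small margin.

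The threshold looks like a confidence radius, but it does not behave as one. Queries near the Bayes hyperplane say much about how the hyperplane should be tilted, and almost nothing about the coordinate normal to it. With a band of width $N^{-1/2}$, the information on that coordinate grows like $\sum 1/N$, that is, logarithmically. Yet this is the coordinate that tells which side is positive.

This suggests a question that seems not to have been asked about this sampler: what does the threshold buy, and how small can it be made?

### 1.1 Overview of results

We work in the linear noise model $\mathbb E[Y\mid X]=u^\top X$, with $d\ge2$ fixed.

Theorem 1 allows the threshold to be any positive function of the past. If the instance distribution is spread over the sphere, then after $k$ labels the angle between the RLS vector and $u$ is almost surely $O\big(\sqrt{(\ln\ln k)/k}\big)$.

Theorem 2 is the main result. It gives matching upper and lower bounds $k^{-\rho+o(1)}$ on the probability that the classes are swapped. This event can dominate the expected risk. In the plane, a narrow band has excess risk at most $k^{-1+o(1)}$ almost surely, but $k^{-1/2+o(1)}$ in expectation. The faster rate holds in expectation exactly when $K\ge 9+6\sqrt2$.

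Theorem 3 concerns the original threshold. On spread distributions with noise exponent $\alpha$, its expected regret is $\widetilde O(n^{1/(2+\alpha)})$, using $\widetilde O(n^{2/(2+\alpha)})$ labels. The substitute analyzed by Cavallanti et al. has the same label bound and regret bound $\widetilde O(n^{2/(3+\alpha)})$. Proposition 1 shows that their assumptions alone do not suffice for the original rule.

### 1.2 Related work

Later least-squares samplers avoid the dependence problem by changing the rule. The algorithms of Cesa-Bianchi et al. (2009) and Dekel et al. (2012) use an instance-dependent confidence width. The same is true of the pool-based method of Gentile et al. (2022) and of the extension to general function classes by Sekhari et al. (2023). These results need no density assumption, but they do not cover rules that compare the margin with a scalar threshold.

For such rules, Mussmann and Liang (2018) interpret uncertainty sampling as a stochastic gradient method on the zero-one loss. Raj and Bach (2022) and Liu and Li (2023) prove convergence bounds for gradient methods that query every instance with positive probability. Cui et al. (2026) optimize band schedules for noiseless labels in a high-dimensional limit. It is well known that uncertainty sampling can ignore a cluster forever (see Dasgupta and Hsu 2008), and Proposition 1 is an instance of this effect.

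The closest work is in stochastic regression and adaptive control. Lai and Wei (1982) prove that least squares is consistent when the extreme eigenvalues of the design satisfy $\ln\lambda_{\max}=o(\lambda_{\min})$, and show that it can fail when the two sides have the same order. Narrow bands fall in this borderline case. Lai and Robbins (1982) show that sampling at the estimated root of a regression line, truncated to an interval, can get stuck. Guo (1995) proves logarithmic laws for self-tuning regulators. Liu (2026) proves consistency for a least-squares regulator with unknown gain, in which the information in the weakest direction can grow only logarithmically.

Theorem 1 is a counterpart of this last result for selective sampling, and we claim no priority for the underlying phenomenon. We know of no earlier result, in either literature, that identifies the exponent of the sign error or its transition in $K$.

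## 2 The selective sampling algorithm

The sampler is shown in Fig. 1. Its margin is either of
$$\widehat\Delta_t=\frac{w^\top X_t}{1+X_t^\top A^{-1}X_t}\qquad\text{or}\qquad \widehat\Delta_t=w^\top X_t. \tag{1}$$
These are the variants SS and SSNCI of Cavallanti et al. All our results hold for both.

> **Initialization:** $A=I$, $v=w=0$, $N=0$.
>
> For $t=1,2,\dots$
> 1. Choose $\vartheta_t\in(0,\infty]$ as a function of the past.
> 2. Receive $X_t$ and predict $\mathrm{sgn}(w^\top X_t)$.
> 3. If $|\widehat\Delta_t|\le\vartheta_t$, query $Y_t$ and set $A\leftarrow A+X_tX_t^\top$, $v\leftarrow v+Y_tX_t$, $w\leftarrow A^{-1}v$, $N\leftarrow N+1$.

**Fig. 1** The least-squares sampler with a general threshold

We write $A_k,v_k,w_k$ for the state after $k$ queries, and $N_t$ for the number of queries in the first $t$ steps. The original rule is $\vartheta_t^2=(K\ln t)/N_{t-1}$, read as infinite when $N_{t-1}=0$.

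## 3 Probabilistic model and consistency

The examples $(X_t,Y_t)$ are i.i.d. The instance has law $\mu$ on the unit sphere, $Y_t\in\{-1,1\}$, and $\mathbb E[Y_t\mid X_t]=u^\top X_t$ for a unit vector $u$. The excess risk of $w$ is
$$R(w)=\mathbb E\big[\,|u^\top X|\,;\ \mathrm{sgn}(w^\top X)\ne\mathrm{sgn}(u^\top X)\big],$$
and the expected regret after $n$ steps is $\mathbb E\sum_{t\le n}R(w_{N_{t-1}})$.

Let $\sigma$ be the uniform law on the sphere. For a unit vector $\omega$, let $B(\omega,h)$ be the band of unit vectors $x$ with $|\omega^\top x|\le h$.

**Assumption 1** (Spread instances) The law $\mu$ has a density $p$ with respect to $\sigma$, and for some $C_0$,
$$\sup_{B(\omega,2h)}p\le C_0\,\frac{\mu(B(\omega,h))}{\sigma(B(\omega,h))}\qquad\text{for all }\omega\text{ and }h>0.$$

**Assumption 2** (Low noise) $\mathbb P(|u^\top X|<s)\le C_0s^\alpha$ for all $s>0$.

A density bounded above and away from zero satisfies both assumptions with $\alpha=1$. For any $\alpha\ge1$, so does a density comparable to $|u^\top x|^{\alpha-1}$ (see Sect. 5.1).

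**Theorem 1** *Let Assumption 1 hold, and let the thresholds be arbitrary. Almost surely on the event that infinitely many labels are queried,*
$$\|w_k-u\|^2=O\Big(\frac{\ln\ln k}{\ln k}\Big),\qquad \Big\|\frac{w_k}{\|w_k\|}-u\Big\|^2=O\Big(\frac{\ln\ln k}{k}\Big).$$
*If Assumption 2 also holds, then $R(w_k)=O\big(((\ln\ln k)/k)^{(1+\alpha)/2}\big)$.*

*Remark 1* The theorem includes the sampler that queries everything. It says that the same rate per label survives any narrowing of the band.

*Remark 2* If $N_{t-1}\vartheta_t^2$ is bounded, the smallest eigenvalue of $A_k$ has exact order $\ln k$ (Sect. 5.2). The condition of Lai and Wei then fails.

## 4 The role of the threshold

Put $D=d-1$ and $J=K/3$, and define
$$\rho=\frac12\max_{0\le\beta\le1}\big(\beta D+\beta(1-\beta)J\big)=\frac D2+\frac{(J-D)_+^2}{8J}, \tag{2}$$
with $\rho=D/2$ when $K=0$. The maximizer is $\beta^*=\min\{1,(D+J)/(2J)\}$.

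**Theorem 2** *Let $p$ be continuous and strictly positive. Let $\vartheta_t=\psi(N_{t-1})$, where $\psi$ is a deterministic sequence of positive reals with $N\psi(N)^2\to K\in[0,\infty)$. Then*
$$\mathbb P(u^\top w_k\le0)=k^{-\rho+o(1)}.$$
*For each fixed $s\in(0,1)$, the probability that $w_k/\|w_k\|$ is within distance $s$ of $-u$ is also $k^{-\rho+o(1)}$. Moreover,*
$$k^{-\rho+o(1)}\le\mathbb E R(w_k)\le k^{-\min\{1,\rho\}+o(1)}.$$

*Remark 3* For $d\ge3$ we have $\rho\ge1$, so even an arbitrarily narrow band gives $\mathbb ER(w_k)\le k^{-1+o(1)}$. For $d=2$ this holds if and only if $(K-3)_+^2\ge12K>0$, that is, $K\ge9+6\sqrt2$.

*Remark 4* Informally, the sampler is reversed when its labels look like coin flips and its band nevertheless settles on $u^\perp$. Matching $D$ angles to accuracy $k^{-1/2}$ costs $k^{-D/2}$. Under coin flips, the nonnegative quantity $w_k^\top A_kw_k$ has drift $(D-J)\ln k$ while the band stays thin. If $J\le D$, noise alone can sustain a confident classifier. If $J>D$, the labels must also correlate with the sampler's own margins, and this costs the second term of (2).

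We next turn to the original rule.

**Theorem 3** *Let Assumptions 1 and 2 hold, and let $\vartheta_t^2=(K\ln t)/N_{t-1}$ with any $K>0$. Then the expected regret and the expected number of queries after $n$ steps are, respectively,*
$$O\Big((\ln n)^{\frac{1+\alpha}{2+\alpha}}\,n^{\frac1{2+\alpha}}\Big)\qquad\text{and}\qquad O\Big((\ln n)^{\frac{\alpha}{2+\alpha}}\,n^{\frac2{2+\alpha}}\Big).$$

The constants depend on $d$, $K$ and the distribution. Dekel et al. (2012) obtain these powers of $n$ without Assumption 1, using a different query rule. For the present rule, some such assumption is necessary.

**Proposition 1** *There is a distribution in the plane, with $\mathbb E[XX^\top]=I/2$ and $|u^\top X|\ge1/8$, on which the original rule has expected regret $\Omega(n)$ for every $K>0$.*

## 5 Analysis

The positive constants $c,C$ may change from line to line. They may depend on $d$, the distribution, $K$ and $\psi$. We write $\|\xi\|_A^2=\xi^\top A\xi$ and $\xi^\perp=\xi-(u^\top\xi)u$.

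### 5.1 Preliminaries

We count time by queries. Let $(x_j,y_j)$ be the $j$th queried example and $\theta_j$ the threshold then in force. If there are only finitely many queries, we continue the sequence with fresh examples and $\theta_j=\infty$. The symbols $\mathbb P_j,\mathbb E_j$ condition on the time of the $j$th query and on everything before it. Thus $x_j$ has law $\mu$ conditioned on the current query region.

Let $\lambda_k$ be the smallest eigenvalue of $A_k$, and put
$$\Delta_j=u^\top x_j,\qquad m_j=w_{j-1}^\top x_j,\qquad r_j=x_j^\top A_{j-1}^{-1}x_j\in[1/j,1],$$
$$a_k=u^\top A_ku=1+\sum_{j\le k}\Delta_j^2,\qquad L_k=\sum_{j\le k}\frac{r_j}{1+r_j}\le\ln\det A_k .$$
Let $\omega_j=w_{j-1}/\|w_{j-1}\|$ and $h_j=\min\{1,\theta_j/\|w_{j-1}\|\}$. If $w_{j-1}=0$, take $\omega_j=u$ and $h_j=1$. By (1), the query region lies between $B(\omega_j,h_j)$ and $B(\omega_j,2h_j)$, and $|m_j|\le2\theta_j$. The norm
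$$|\xi|_j=\|\xi-(\omega_j^\top\xi)\omega_j\|+h_j|\omega_j^\top\xi|$$
therefore satisfies
$$|\xi|_j\ge h_j\|\xi\|,\qquad |\xi^\top x|\le2|\xi|_j\ \text{ for all }x\text{ in the query region}. \tag{3}$$

**Lemma 1** *There is $\kappa>0$ such that $\mathbb P_j(|\xi^\top x_j|\ge\kappa|\xi|_j)\ge1/2$ for all $\xi$ and $j$.*

*Proof* Let $h=\min\{2h_j,1\}$, and let $U$ be uniform on $B(\omega_j,h)$. The $\sigma$-measure of a band is comparable to its width. Hence, by Assumption 1, the law of $x_j$ has density at most $C$ with respect to that of $U$.

Divide the $\omega_j$-coordinate of $U$ by $h$, and call the result $Z$. Up to rotation, its law depends only on $h$. It extends weakly continuously to $h=0$, where it is uniform on $[-1,1]\times\mathbb S^{d-2}$. None of these laws charges a hyperplane through the origin. By compactness, $\mathbb P(|\zeta^\top Z|\le s)\to0$ as $s\to0$, uniformly over $h\in[0,1]$ and unit $\zeta$. Finally, $\xi^\top U=\zeta^\top Z$ for a vector with $\|\zeta\|\ge|\xi|_j/2$. □

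The estimate for uniform bands in this proof, together with (3), shows that on half of $B(\omega,h)$ the value $|u^\top x|$ is comparable to its supremum over $B(\omega,2h)$. This verifies Assumption 1 for densities comparable to $|u^\top x|^{\alpha-1}$.

We will also feed the sampler with labels that do not follow the model. In general, let $\nu_j$ be the mean of $y_j$ given $x_j$ and the past, and let $\varepsilon_j=y_j-\nu_j$. Each of the following holds with probability at least $1-e^{-z}$, simultaneously for all $k$:
$$\sum_{j\le k}q_j\varepsilon_j\le\frac12\sum_{j\le k}q_j^2+z, \tag{4}$$
$$\sum_{j\le k}Z_j\ge\frac12\sum_{j\le k}\mathbb E_jZ_j-z, \tag{5}$$
$$\Big\|\sum_{j\le k}\varepsilon_jx_j\Big\|^2_{H_k^{-1}}\le\ln\frac{\det H_k}{\det H}+2z. \tag{6}$$
Here $q_j$ is determined by $x_j$ and the past, $Z_j\in[0,1]$ is adapted, $H$ is a fixed positive definite matrix, and $H_k=H+A_k-I$. The first two are standard exponential supermartingale bounds. The third is Theorem 1 of Abbasi-Yadkori et al. (2011).

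The $j$th example raises the minimum of the regularized square loss by $(y_j-m_j)^2/(1+r_j)$. This gives the classical RLS identity (see Azoury and Warmuth 2001), valid for every $\xi$:
$$\|w_k-\xi\|^2_{A_k}=\|\xi\|^2+\sum_{j\le k}\Big[(y_j-\xi^\top x_j)^2-\frac{(y_j-m_j)^2}{1+r_j}\Big]. \tag{7}$$

For $z\ge1$, put $\ell=z+\ln(k+1)$, $\Theta_k=a_k+\ell$ and $T_k=\sum_{j\le k}\|\omega_j^\perp\|^2$.

**Lemma 2** *However the labels are generated, with probability at least $1-Ce^{-z}$ the following hold for all $k\ge1$, all $\xi$ and all unit $x$:*
$$T_k\le\sum_{j\le k}|u|_j^2\le C(a_k+z), \tag{8}$$
$$k\|\xi^\perp\|^2\le C\|\xi\|^2_{A_k}+C(T_k+\ell)\|\xi\|^2, \tag{9}$$
$$x^\top A_k^{-1}x\le2(u^\top x)^2+C\Theta_k/k, \tag{10}$$
$$|L_k-D\ln k|\le C\ln\Theta_k. \tag{11}$$

*Proof* We have $\|\omega_j^\perp\|\le|u|_j$. Lemma 1 and (5) with $Z_j=\Delta_j^2$ then give (8).

For unit $\xi$ we have $\|\xi^\perp\|\le|\xi|_j+\|\omega_j^\perp\|$. Apply Lemma 1 and (5) to $Z_j=(\xi^\top x_j)^2$, with $z+(d+2)\ln(3k)$ in place of $z$. Take a union bound over $k$ and over a $(1/k)$-net of the sphere. Leaving the net changes each side by $O(1)$, so (9) follows.

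Since $\|\xi\|\le\|\xi\|_{A_k}$, inequalities (8) and (9) give $k\|\xi^\perp\|^2\le C\Theta_k\|\xi\|_{A_k}^2$. Hence
$$|x^\top\xi|\le\big(|u^\top x|+\sqrt{C\Theta_k/k}\,\big)\|\xi\|_{A_k},$$
which proves (10).

Hadamard's inequality gives $L_k\le\ln a_k+D\ln(k+1)$. For the other direction, let
$$r_j'=\sup_{\xi\perp u}\frac{(\xi^\top x_j)^2}{\|\xi\|^2_{A_{j-1}}}\le\min\{r_j,\ C\Theta_k/j\}\qquad(j\le k).$$
The product $\prod_{j\le k}(1+r_j')$ is the determinant of the form $A_k$ restricted to $u^\perp$, so it is at least $(k/C\Theta_k)^D$. The indices $j\le\Theta_k^2$ contribute $O(\ln\Theta_k)$ to its logarithm. Over the other indices, $\sum r_j'^2=O(1)$. Since $r/(1+r)\ge\ln(1+r)-r^2$, we obtain (11). □

Let $V_k=\|w_k-u\|^2_{A_k}$, $e_j=m_j-\Delta_j$ and $E_k=\sum_{j\le k}e_j^2$.

**Lemma 3** *Under the model of Sect. 3, with probability at least $1-Ce^{-z}$, Lemma 2 and the following hold for all $k\ge1$:*
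$$V_k+E_k+T_k\le C\ell, \tag{12}$$
$$V_k+2E_k\ge\sum_{j\le k}\frac{\varepsilon_j^2}{j+1}-4z, \tag{13}$$
$$a_k+\sum_{j\le k}\min\{1,\theta_j^2\}\le C(\lambda_k+\ell). \tag{14}$$

*Proof* Identity (7) reads
$$V_k=1+\sum_{j\le k}\frac{r_j\varepsilon_j^2+2\varepsilon_je_j-e_j^2}{1+r_j}.$$
By (4) with $q_j=\pm e_j/(2+2r_j)$, the cross terms sum to at most $\frac12\sum e_j^2/(1+r_j)+4z$ in absolute value. This gives (13), and also $V_k+E_k/4\le1+4L_k+4z\le C\ell$.

Lemma 1 and (5) with $Z_j=\min\{1,e_j^2\}$ now yield
$$\sum_{j\le k}\min\{1,|w_{j-1}-u|_j^2\}\le C\ell .$$
As $|w_{j-1}-u|_j\ge\|\omega_j^\perp\|$, this completes (12).

If $\xi$ is a unit eigenvector for $\lambda_k$, then (9) gives $a_k\le\lambda_k+(k+1)\|\xi^\perp\|^2\le C(\lambda_k+\ell)$. Finally, either $h_j=1$ or $|w_{j-1}|_j=\theta_j$. In both cases $|u|_j+|w_{j-1}-u|_j\ge\min\{1,\theta_j\}$. Together with (8) and the last display, this proves (14). □

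### 5.2 Proof of Theorem 1

The proof shows that $V_k$ is much smaller than (12) suggests. Inequality (13) then forces the queries to gather information along $u$. Almost surely Lemma 3 holds for some finite $z$, so constants in this subsection may be random.

We use the familiar device of a union bound over the scale of the prior (see, e.g., Whitehouse et al. 2023). Apply (6) to all matrices
$$H=2^iuu^\top+2^{i'}(I-uu^\top),\qquad i,i'\in\mathbb Z,$$
adding $2\ln\big((2+|i|)(2+|i'|)\big)$ to $z$. Given $k$, choose $2^i\in(\lambda_k/2,\lambda_k]$ and $2^{i'}\in(k/2\ell,k/\ell]$. By (9) and (12), $H_k\preceq CA_k$. By Hadamard's inequality and (14),
$$\frac{\det H_k}{\det H}\le\Big(1+\frac{2a_k}{\lambda_k}\Big)(1+2\ell)^D\le(C\ell)^d.$$
Since $w_k-u=A_k^{-1}\big(\sum_{j\le k}\varepsilon_jx_j-u\big)$, we conclude that
$$V_k=O(\ln\ln k). \tag{15}$$

Let $W_k=1+\max_{j\le k}\|w_j\|$, so that $W_k^2=O(\ln\ln k)$. Suppose that $a_k\le\ln k$. Then all but $4\ln k$ indices $j\le k$ have $|\Delta_j|\le1/2$, and hence $\varepsilon_j^2\ge1/4$. For large $k$, (13) and (15) give $E_k\ge c\ln k$. On the other hand, $|e_j|\le2W_k|u|_j$ by (3), so $E_k\le CW_k^2a_k$ by (8). Whether or not $a_k\le\ln k$, it follows that
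$$a_k\ge c(\ln k)/W_k^2.$$

We transfer this bound to $\lambda_k$. If $\lambda_k\le\ln k$, then (9) and (12) provide a unit eigenvector $\xi$ for $\lambda_k$ with $\|\xi-u\|^2=O((\ln k)/k)$. For $n=\lfloor\sqrt k\rfloor$,
$$\sqrt{a_n}\le\|\xi\|_{A_n}+\|u-\xi\|_{A_n}\le\sqrt{\lambda_k}+o(1).$$
So in all cases $\lambda_k\ge c(\ln k)/W_k^2$, and $\|w_k-u\|^2\le V_k/\lambda_k\to0$. Therefore $W_k$ is bounded, $\lambda_k\ge c\ln k$, and the first claim follows.

Inequality (9) with $\xi=w_k-u$ now gives $k\|w_k^\perp\|^2=O(\ln\ln k)$, which is the second claim. The last claim holds because $w$ and $u$ can disagree on $x$ only if $|u^\top x|\le\big\|w/\|w\|-u\big\|$. □

When $j\theta_j^2$ is bounded for $j\ge2$, we also have, on the event of Lemma 3,
$$a_k\le1+2\sum_{j\le k}m_j^2+2E_k\le C\ell. \tag{16}$$
This justifies Remark 2.

### 5.3 Proof of Theorem 2

Here $\theta_j$ is deterministic, $j\theta_j^2\to3J$, and $m_j^2\le C/j$.

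Both bounds compare the sampler with the one-dimensional RLS fit of $y_j$ on $\Delta_j$. Define
$$b_k=\frac{u^\top v_k}{a_k},\qquad \bar m_j=b_{j-1}\Delta_j,\qquad \bar r_j=\frac{\Delta_j^2}{a_{j-1}}\le r_j,\qquad g_j=m_j-\bar m_j,$$
$$Q_k=\|w_k\|_{A_k}^2,\qquad \bar Q_k=a_kb_k^2,\qquad \Phi_k=Q_k-\bar Q_k=\min_{b}\|w_k-bu\|^2_{A_k}.$$
Identity (7) with $\xi=0$, in dimensions $d$ and one, gives
$$Q_k=L_k+\sum_{j\le k}\frac{2y_jm_j-m_j^2}{1+r_j},\qquad \bar Q_k=\bar L_k+\sum_{j\le k}\frac{2y_j\bar m_j-\bar m_j^2}{1+\bar r_j}, \tag{17}$$
where $0\le\bar L_k\le\ln a_k$.

For $0<\eta\le1/4$, call an index $j$ *$\eta$-regular* if

- $j|u|_j^2\le\eta^2a_{j-1}$, and
- $x^\top A_{j-1}^{-1}x\le\eta$ throughout the query region.

Regularity is decided before $x_j$ is drawn. By (3), it implies
$$|\Delta_j|\le2\eta\sqrt{a_{j-1}/j},\qquad|\bar m_j|\le2\eta\sqrt{Q_{j-1}/j}. \tag{18}$$

**Lemma 4** *There is $\eta'\ge\eta$, tending to zero with $\eta$, such that at every $\eta$-regular index*
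$$|b_{j-1}-u^\top w_{j-1}|\le2\eta|b_{j-1}|,\qquad\Phi_{j-1}\le\eta'Q_{j-1},\qquad\mathbb E_jg_j^2\ge c\,\Phi_{j-1}/j, \tag{19}$$
$$\big|\mathbb E_jm_j^2-\theta_j^2/3\big|\le\eta'\theta_j^2,\qquad|\mathbb E_jm_jg_j|\le\eta'\big(\theta_j^2+\mathbb E_jg_j^2\big). \tag{20}$$

*Proof* We drop the indices on $w,A,a,b,\Phi,\omega,h,\theta$, and set $\xi=w-bu$, so that $g_j=\xi^\top x_j$. Since $a\le j$, both $h$ and $\|\omega^\perp\|$ are at most $\eta$. Also,
$$|b-u^\top w|=\frac{|u^\top Aw^\perp|}{a}\le\sqrt{j/a}\,\|w^\perp\|\le\eta\|w\|.$$
Hence $\|\xi\|\le2\eta\|w\|$ and $\|w\|\le2|b|$. Next, $\Phi\le j\|w^\perp\|^2\le4\eta^2ab^2$. By Lemma 1,
$$\mathbb E_jg_j^2\ge c|\xi|_j^2\ge cb^2\|\omega^\perp\|^2\ge c\|w^\perp\|^2/4.$$
This proves (19).

Write $x_j=h\zeta\omega+\sqrt{1-h^2\zeta^2}\,\chi$, with $\chi$ a unit vector orthogonal to $\omega$. Then $m_j=\theta\zeta$. The query region lies between $\{|\zeta|\le1\}$ and $\{|\zeta|\le1+\eta\}$. The density $p$ is uniformly continuous and bounded away from zero. So, as $\eta\to0$, the law of $(\zeta,\chi)$ is uniformly within total variation $o(1)$ of a product law in which $\zeta$ is uniform on $[-1,1]$. This gives the first part of (20), and
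$$|\mathbb E_jm_jg_j|\le4\theta h|\omega^\top\xi|+o(1)\,\theta|\xi|_j\le8\eta\theta^2+o(1)\big(\theta^2+\mathbb E_jg_j^2\big).\qquad\square$$

For $\|\xi\|\le1$, let $P_\xi$ be the law of the queried sequence when the labels have mean $\xi^\top x_j$. Thus $P_u$ is the true law, and under $P_0$ the labels are fair coins. The law of $x_j$ given the earlier queries does not involve $\xi$. Hence, on the first $k$ queries,
$$\frac{dP_\xi}{dP_0}=\Lambda_k(\xi)=\prod_{j\le k}(1+y_j\xi^\top x_j).$$

#### The upper bound

We first bound the chance that coin flips keep the queries near $u^\perp$.

**Lemma 5** $P_0(a_k\le\ln^4k)\le k^{-\rho+o(1)}$.

*Proof* Fix $\beta\in(0,1)$, and fix $\eta$ so small that $\eta'\le1-\beta$. We work on $\{a_k\le\ln^4k\}$ and discard events of probability $O(k^{-\rho-1})$. In particular, we may assume Lemma 2 with $z=(\rho+1)\ln k$. By (6) with $H=I$, we may also assume $\max_{n\le k}Q_n\le C_1\ln k$.

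Let $\mathcal R$ be the set of $\eta$-regular $j\in(\ln^5k,k]$ with $Q_{j-1}\le C_1\ln k$. We claim that
$$\sum_{j\le k,\ j\notin\mathcal R}\frac1j=o(\ln k). \tag{21}$$
Let $Z_j=\min\{1,j\bar r_j\}$. Then $\sum Z_j/j\le\sum\bar r_j\le2\ln a_k$. By Azuma's inequality, $\sum(\mathbb E_jZ_j-Z_j)/j\le\ln^{3/4}k$ except with probability $\exp(-c\ln^{3/2}k)$. By Lemma 1, $\mathbb E_jZ_j\ge c\eta^2$ whenever the first regularity condition fails. If that condition holds and $j>\ln^5k$, the second follows from (3) and (10) for large $k$. This proves (21).

Let $n+1$ be the largest element of $\mathcal R$. Then $\ln n\sim\ln k$, so $L_n=(D+o(1))\ln k$ by (11). Also $\bar Q_n\ge\beta Q_n$ by (19). All sums below run over $j\le n$.

Put $f_j=m_j/(1+r_j)$ and $\bar f_j=\bar m_j/(1+\bar r_j)$. From (17),
$$\sum(2y_j\bar f_j-\bar f_j^2)\ge\bar Q_n-\ln a_n,\qquad\sum2y_jf_j\le Q_n-L_n+\sum m_j^2. \tag{22}$$
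The first inequality and (4) with $q_j=\bar f_j/2$ give $\sum\bar f_j^2\le C\ln k$. Hence $\sum g_j^2\le C\ln k$, with $C$ independent of $\eta$.

On $\mathcal R$, each of $m_j^2$, $|m_jg_j|$ and $g_j^2$ is at most $C(\ln k)/j$, by (18). By the maximal form of Azuma's inequality, the partial sums of $m_j^2$, $m_jg_j$ and $g_j^2$ over $\mathcal R$ stay within $1$ of the sums of their conditional means, except with probability $C\exp(-c\ln^3k)$. On $\mathcal R$ we use (20) and $\bar r_j\le r_j\le\eta$. Off $\mathcal R$ we use (21) and the Cauchy–Schwarz inequality. For large $k$ this yields
$$\sum m_j^2\le(J+C\eta')\ln k,\qquad\sum f_j\bar f_j\ge(J-C\eta')\ln k.$$

Now take $q_j=\bar f_j-\beta f_j$. By (22),
$$\begin{aligned}\sum(2y_jq_j-q_j^2)&\ge\bar Q_n-\beta Q_n-\ln a_n+\beta L_n+2\beta\sum f_j\bar f_j-(\beta+\beta^2)\sum m_j^2\\&\ge\big(\beta D+\beta(1-\beta)J-C\eta'\big)\ln k.\end{aligned}$$
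By (4), the probability that this happens for some $n$ is at most $k^{-(\beta D+\beta(1-\beta)J)/2+C\eta'}$. Let $\eta\to0$ and optimize over $\beta$. □

The next lemma reduces reversal to the event just bounded.

**Lemma 6** $P_u(u^\top w_k\le\ln^{-3}k)\le k^{-\rho+o(1)}$.

*Proof* Let $F$ be the intersection of this event with that of Lemma 3 for $z=\ln^2k$. It suffices to bound $P_u(F)$. Put $\varrho=k^{-1/2}\ln^2k$, and let $\gamma$ be the $A_k$-orthogonal projection of $u$ onto $u^\perp$. For large $k$, on $F$,
$$u^\top w_k\le\ln^{-3}k,\qquad a_k\le\ln^3k,\qquad\|v_k\|\le k\varrho,\qquad\|\gamma\|\le\varrho. \tag{23}$$
The second bound is (16). The third follows from $\|v_k\|^2\le(k+1)Q_k$ and $Q_k\le2V_k+2a_k$. The fourth follows from (9), (12) and $\|\gamma\|^2_{A_k}\le a_k$.

Assume (23), and let $\zeta=u-\gamma$. Then $A_k\zeta=su$, where $s=\|\zeta\|_{A_k}^2\le a_k$. Therefore
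$$\zeta^\top v_k=s\,u^\top w_k\le1,\qquad \zeta^\top(A_k-I)\gamma=\|\gamma\|^2\ge0.$$
For $\|\xi\|\le\varrho$,
$$\nabla\ln\Lambda_k(\xi)=v_k-(A_k-I)\xi+\sum_{j\le k}\frac{y_j(\xi^\top x_j)^2}{1+y_j\xi^\top x_j}\,x_j .$$
By concavity, $\ln\Lambda_k(u)-\ln\Lambda_k(\gamma)\le1+2\varrho^2\sqrt{ks}\le2$. So the labels are explained almost as well by the tiny vector $\gamma$ as by $u$.

The gradient has norm at most $3k\varrho$ on the ball of radius $\varrho$. Take a $1/(k\varrho)$-net $\mathcal N$ of this ball, of size at most $(3\ln^4k)^d$. Then (23) implies $\Lambda_k(u)\le e^5\sum_{\xi\in\mathcal N}\Lambda_k(\xi)$. With $n=\lfloor k/\ln^6k\rfloor$, it also implies $a_n\le\ln^4n$. Hence
$$P_u(F)\le e^5\sum_{\xi\in\mathcal N}P_\xi(a_n\le\ln^4n).$$
For $q=\ln k$, the $P_0$-expectation of $\Lambda_n(\xi)^q\le e^{q\xi^\top v_n}$ is at most $e^{q^2n\varrho^2/2}\le2$. By Hölder's inequality, each term of the sum is at most $2P_0(a_n\le\ln^4n)^{1-1/q}$. Lemma 5 concludes the proof. □

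Lemma 6 gives the upper bound on both probabilities in Theorem 2. For the risk, note that $k\|w_k^\perp\|^2\le C\ln^4k$ on the event of Lemma 3 with $z=\ln^2k$, by (9) and (12). If also $u^\top w_k>\ln^{-3}k$, then the squared angle between $w_k$ and $u$ is $O((\ln^{10}k)/k)$. So is $R(w_k)$, because $p$ is bounded.

#### The lower bound

We construct labels that steer the sampler to $-u$, and compute their likelihood. Fix $\delta\in(0,1)$, and put
$$i_0=\lceil\sqrt{\ln k}\,\rceil,\qquad i_1=\lfloor k^\delta\rfloor,\qquad\eta=(\ln i_0)^{-1/8}.$$
Let $\widetilde P$ be the law under which the labels have the following means, clipped to $[-1,1]$:
$$\nu_j=\begin{cases}-\Delta_j,& j\le i_0,\\ 2\bar m_j,& i_0<j\le i_1,\\ \bar m_j-\beta^*m_j,& j>i_1.\end{cases}$$
The first phase reverses the sampler. The second inflates its weight vector, which narrows the band. The third maintains the reversal. For $j>i_0$ we have $\nu_j=s_jm_j-s_j'g_j$, where $(s_j,s_j')$ is $(2,2)$ in the second phase and $(1-\beta^*,1)$ in the third.

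Asymptotic notation below refers to $k\to\infty$ and is uniform in the other indices.

*Step 1: the starting point.* Apply Sect. 5.2 to the target $-u$. Almost surely under $P_{-u}$,
$$a_j\asymp\ln j,\qquad \Phi_j+a_j(b_j+1)^2=\|w_j+u\|^2_{A_j}=O(\ln\ln j),\qquad |u|_j^2=O\Big(\frac{\ln\ln j}{j}\Big).$$
Also $|\Delta_j|<1$ for all $j$. Hence there is $c_0>0$ such that, for large $k$, with probability at least $3/4$ both $a_{i_0}$ and $Q_{i_0}$ lie in $[c_0\ln i_0,\ c_0^{-1}\ln i_0]$, and
$$b_{i_0}<0,\qquad\Phi_{i_0}\le\sqrt{\ln i_0},\qquad\max_{j\le i_0}|\Delta_j|\le1-c_0,\qquad\sum_{j\le i_0}|\Delta_j|\le\eta\sqrt{i_0a_{i_0}}.$$

*Step 2: a good event.* Let $\tau$ be the first $j>i_0$ that is not $\eta$-regular, or has $\ln a_{j-1}>\sqrt{\ln j}$, or has $Q_{j-1}>\ln^2j$. For $i_0<j<\tau$, (18) gives $|m_j|+|g_j|\le C(\ln j)/\sqrt j$, so no clipping occurs.

With probability tending to one, Lemma 2 holds with $z=\ln i_0$, and the following hold for sums over $i_0<j\le n$, for all $n<\tau$.

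(a) The sums of $m_j^2$, $m_jg_j$ and $g_j^2$ are within $1$ of the sums of their conditional means.

(b) $|\sum\varepsilon_jq_j|\le(\ln i_0+\sum q_j^2)^{2/3}$, both for $q_j=m_j$ and for $q_j=g_j$.

Fact (a) is Azuma's inequality, since $\sum_{j>i_0}j^{-2}\ln^4j\to0$. For (b), apply (4) to $\pm S^{-2/5}q_j$ with $z=S^{1/5}$, for every $S=2^l\ln i_0$ with $l\ge0$. Then use the least such $S$ exceeding $\ln i_0+\sum q_j^2$.

We work on the intersection $G$ of these events with that of Step 1. For large $k$, $\widetilde P(G)\ge1/2$.

*Step 3: estimates before $\tau$.* Let $i_0\le i\le n\le k$ with $n<\tau$. By (10) and (18), $\bar r_j\le r_j\le j^{-0.9}$ for $i_0<j\le n$. On this range, the denominators in (17) can be dropped at a total cost $o(1)$. Using (11),
$$\Phi_n-\Phi_i=D\ln\frac ni+\sum_{i<j\le n}\Big[2\varepsilon_jg_j+2(s_j-1)m_jg_j-(2s_j'-1)g_j^2\Big]+O(\sqrt{\ln n}). \tag{24}$$
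The bracket is at most $2\varepsilon_jg_j+2m_j^2-g_j^2/2$. Taking $i=i_0$, and using $\Phi_n\ge0$ and (b), we get
$$\sum_{i_0<j\le n}g_j^2\le C\ln n, \tag{25}$$
with $C$ independent of $\delta$. Both martingales in (b) are thus $O(\ln^{2/3}n)$.

By (a) and (19), equation (24) now gives
$$\Phi_n\le\Phi_i+\sum_{i<j\le n}\frac{C-c\,\Phi_{j-1}}{j}+O(\ln^{2/3}n).$$
Let $i$ be the last index in $[i_0,n]$ with $\Phi_i\le C/c$, or $i_0$ if there is none. We obtain
$$\Phi_n=O(\ln^{2/3}n). \tag{26}$$

Since $\eta\to0$, (a), (20) and (25) imply
$$\sum_{i<j\le n}m_j^2=J\ln\frac ni+o(\ln n),\qquad\sum_{i<j\le n}m_jg_j=o(\ln n). \tag{27}$$
Substituting in (17),
$$Q_n=Q_{i_0}+\sum_{i_0<j\le n}\frac{D+(2s_j-1)J}{j}+o(\ln n).$$
The numerator is $D+3J$ in the second phase and $(D-J)_+$ in the third. Together with (26), this yields
$$c\,\delta\ln n\le\bar Q_n\le Q_n\le C\ln n. \tag{28}$$

Let $M_n=\sum_{i_0<j\le n}\bar m_j^2$, which is at most $C\ln n$ by (25). Then $\bar Q_{j-1}\ge c\delta(1+M_j)$. Since $\bar r_j=\bar m_j^2/\bar Q_{j-1}$,
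$$\ln\frac{a_n}{a_{i_0}}\le\sum_{i_0<j\le n}\frac{\bar m_j^2}{\bar Q_{j-1}}\le\frac C\delta\ln(1+M_n)=O(\ln\ln n). \tag{29}$$

*Step 4: $\tau>k+1$.* We show that $n+1\ne\tau$ for every $n$ as in Step 3. By (28) and (29), only regularity needs checking.

Write $w=w_n$. Step 1 and (18) give $\sum_{j\le n}|\Delta_j|\le5\eta\sqrt{na_n}$. Inequalities (8) and (9) give $\|w^\perp\|_{A_n}^2\ge cn\|w^\perp\|^2$. Hence
$$\Phi_n=\|w^\perp\|^2_{A_n}-\frac{(u^\top A_nw^\perp)^2}{a_n}\ge(c-25\eta^2)\,n\|w^\perp\|^2.$$
Since $\sqrt{Q_n}\le\sqrt{a_n}\|w\|+\sqrt{n+1}\|w^\perp\|$, (26) and (28) imply $a_n\|w\|^2\ge Q_n/4$. Therefore
$$\frac{(n+1)|u|_{n+1}^2}{a_n}\le\frac{(n+1)(\|w^\perp\|+\theta_{n+1})^2}{a_n\|w\|^2}\le\frac{C(1+\Phi_n)}{Q_n}=O(\ln^{-1/3}n).$$
This is below $\eta^2$ for large $k$. The second regularity condition follows from (3) and (10).

*Step 5: reversal, with little information along $u$.* For $i_0<j\le k$, (18) and (28) give $\Delta_j^2<a_{j-1}\bar Q_{j-1}=(u^\top v_{j-1})^2$. So $u^\top v_j$ never changes sign, and $b_k<0$. As $k+1$ is regular, (19) gives $u^\top w_k<0$, and $w_k/\|w_k\|$ is within $2\eta$ of $-u$.

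In the second phase, (17) gives $\bar Q_n=\bar Q_{i_0}+3M_n+o(\ln n)$. By (28), it follows that $\bar Q_{j-1}\ge2(1+M_j)$ there. This phase therefore contributes at most $\frac12\ln(1+M_{i_1})$ to the sum in (29). The third phase contributes $O(1)$ for fixed $\delta$, by (25) and (28). Thus
$$a_k=O(\sqrt{\ln k}\,\ln\ln k)=o(\ln k).$$

*Step 6: the likelihood ratio.* On $G$, all $|\Delta_j|$ are bounded away from one, so
$$-\sum_{j\le k}\ln(1+y_j\Delta_j)\le|u^\top v_k|+Ca_k=\sqrt{a_k\bar Q_k}+Ca_k=o(\ln k).$$
Using $\ln(1+x)\le x-x^2/2+x^3/3$ and (b),
$$\sum_{j\le k}\ln(1+y_j\nu_j)\le\frac12\sum_{i_0<j\le k}\nu_j^2+o(\ln k).$$
By (25), the second phase contributes at most $C\delta\ln k$ to $\sum\nu_j^2$, with $C$ independent of $\delta$. For the third phase, (24), (26) and (27) give
$$\sum_{i_1<j\le k}g_j^2=D\ln(k/i_1)+o(\ln k).$$
By (27), its contribution is therefore at most
$$\big(D+(1-\beta^*)^2J+o(1)\big)\ln k=(2\rho+o(1))\ln k.$$

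So, with $\widetilde P$-probability at least $1/2$, the direction of $w_k$ is within $2\eta$ of $-u$, and the likelihood ratio $d\widetilde P/dP_u$ of the first $k$ queries is at most $k^{\rho+C\delta+o(1)}$. The same event has $P_u$-probability at least $k^{-\rho-C\delta-o(1)}$. On it, $R(w_k)$ is bounded below by a positive constant. Letting $\delta\to0$ proves all the lower bounds in Theorem 2. □

### 5.4 Proof of Theorem 3

Assumption 1 implies $\mu(B(\omega,2h))\le C\mu(B(\omega,h))$. Hence $\mu(B(\omega,h))\ge ch^C$ for $h\le1$.

The $j$th query occurs at a time at least $j$, so $\theta_j^2\ge K(\ln j)/j$. For $t\ge2$, apply Lemma 3 with $z=2\ln t$. With probability at least $1-Ct^{-2}$, (14) gives $\lambda_k\ge c\ln^2k-C\ln t$ for all $k\le t$.

Let $k_t=\lceil\exp(C_2\sqrt{\ln t})\rceil$, with $C_2$ large. By (9) and (12), on the same event,
$$\|w_k-u\|\le\frac12,\qquad\Big\|\frac{w_k}{\|w_k\|}-u\Big\|\le C\sqrt{\frac{\ln t}{k}}\qquad\text{for }k_t\le k\le t.$$
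Call step $t$ *good* if these two inequalities hold for $k=N_{t-1}$.

While the sampler waits for its $j$th query, $\|w\|\le j$ and $\vartheta_t\ge c/\sqrt j$. The expected wait is thus at most $Cj^C$. The expected number of steps $t\le n$ that are not good is therefore at most $C+Ck_n^{C}=n^{o(1)}$.

A query on a good step implies $|u^\top X_t|\le C\vartheta_t$. So, for every $s\in(0,1)$,
$$\mathbb EN_n\le n^{o(1)}+Cns^\alpha+C(\ln n)/s^2.$$
Taking $s=((\ln n)/n)^{1/(2+\alpha)}$ proves the bound on queries.

On a good step, the instances on which $w$ and $u$ disagree lie in $B(w/\|w\|,C\vartheta_t)$ and have $|u^\top x|\le C\vartheta_t$. The query region contains $B(w/\|w\|,2\vartheta_t/3)$. By the doubling property, $R(w)$ is at most $C\vartheta_t$ times the probability of a query. The expected regret is thus at most
$$n^{o(1)}+C\,\mathbb E\sum_{j\le N_n}\sqrt{\frac{\ln n}{j}}\le n^{o(1)}+C\sqrt{(\ln n)\,\mathbb EN_n},$$
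which is the stated bound. □

## 6 Conclusions and open problems

On spread distributions, the least-squares sampler converges with any threshold that keeps it querying. The fluctuations of its own hyperplane supply enough information to orient it. The threshold determines how unlikely a reversed orientation is. At the scale $K/N$, the exponent is the same for all continuous positive densities, and it starts to grow only at $K=3(d-1)$.

Two questions remain.

1. Theorem 2 does not identify the factor $k^{o(1)}$. This matters when $\rho=1$, for instance when $d=3$ and $K\le6$. Is the expected excess risk $O(1/k)$ there?
2. Our results are asymptotic in fixed dimension, and Assumption 1 excludes the sparse text data on which the sampler was first tested. Which weaker condition rules out the behavior in Proposition 1 and still covers such data?

## Appendix

This appendix proves Proposition 1. Let $X$ be uniform on the standard basis vectors $\mathbf e_1,\mathbf e_2$, and let $u=(1/8,\sqrt{63}/8)$. If $l$ copies of $\mathbf e_i$ have been queried, with label sum $S$, then its margin is $S/(l+2)$ or $S/(l+1)$, according to the choice in (1).

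Fix a large $T$. With positive probability, the first $T$ instances are $\mathbf e_1$, their queried labels alternate in sign, and the next example is $(\mathbf e_2,-1)$. During the first $T$ steps the margin is at most $1/(N+1)$ in absolute value, so $N_T\ge T-C$. The example $(\mathbf e_2,-1)$ has margin zero and is queried. From then on, the margin of $\mathbf e_2$ is at most $-1/3$, and $\mathbf e_2$ is not queried as long as $N_{t-1}>9K\ln t$.

Condition on this beginning. For large $T$, Hoeffding's inequality and a union bound show that, with probability at least $1/2$, both of the following hold:

- the margin of $\mathbf e_1$ stays in $[-1/4,1/4]$ at all later times;
- for every $t\ge3T$, at least $t/8$ of the steps in $[t/2,t)$ present $\mathbf e_1$.

On this event, $N_{t-1}>9K\ln t$ for all $t>T+1$. For $t<3T$, this follows from $N_T\ge T-C$. Suppose it fails at some $t\ge3T$. Then throughout $[t/2,t)$ the squared threshold is at least $\ln(t/2)/(9\ln t)\ge1/16$. Every copy of $\mathbf e_1$ in that interval is queried, so $N_{t-1}\ge t/8$, a contradiction.

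Thus, with positive probability, the sampler predicts $-1$ on $\mathbf e_2$ forever, and its expected regret is linear. □

## References

Abbasi-Yadkori, Y., Pál, D., & Szepesvári, C. (2011). Improved algorithms for linear stochastic bandits. In *Advances in neural information processing systems* (Vol. 24).

Azoury, K. S., & Warmuth, M. K. (2001). Relative loss bounds for on-line density estimation with the exponential family of distributions. *Machine Learning*, *43*(3), 211–246.

Cavallanti, G., Cesa-Bianchi, N., & Gentile, C. (2011). Learning noisy linear classifiers via adaptive and selective sampling. *Machine Learning*, *83*, 71–102.

Cesa-Bianchi, N., Gentile, C., & Orabona, F. (2009). Robust bounds for classification via selective sampling. In *Proceedings of the 26th international conference on machine learning*.

Cui, H., Mignacco, F., & Mori, F. (2026). Towards optimal selection schedules for online active learning. arXiv:2610.23477.

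Dasgupta, S., & Hsu, D. (2008). Hierarchical sampling for active learning. In *Proceedings of the 25th international conference on machine learning*.

Dekel, O., Gentile, C., & Sridharan, K. (2012). Selective sampling and active learning from single and multiple teachers. *Journal of Machine Learning Research*, *13*, 2655–2697.

Gentile, C., Wang, Z., & Zhang, T. (2022). Fast rates in pool-based batch active learning. arXiv:2202.05448.

Guo, L. (1995). Convergence and logarithm laws of self-tuning regulators. *Automatica*, *31*(3), 435–450.

Lai, T. L., & Robbins, H. (1982). Iterated least squares in multiperiod control. *Advances in Applied Mathematics*, *3*, 50–73.

Lai, T. L., & Wei, C. Z. (1982). Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. *The Annals of Statistics*, *10*(1), 154–166.

Liu, S., & Li, X. (2023). Understanding uncertainty sampling via equivalent loss. arXiv:2307.02719.

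Liu, Z. (2026). Control and identification in least-squares self-tuning regulation with unknown input gain. arXiv:2609.11831.

Mussmann, S., & Liang, P. (2018). Uncertainty sampling is preconditioned stochastic gradient descent on zero-one loss. In *Advances in neural information processing systems* (Vol. 31).

Raj, A., & Bach, F. (2022). Convergence of uncertainty sampling for active learning. In *Proceedings of the 39th international conference on machine learning*.

Sekhari, A., Sridharan, K., Sun, W., & Wu, R. (2023). Selective sampling and imitation learning via online regression. arXiv:2307.04998.

Whitehouse, J., Wu, Z. S., & Ramdas, A. (2023). Time-uniform self-normalized concentration for vector-valued processes. arXiv:2310.09100.
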